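\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cl}{\mathcal{C}_n}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cyc}{cyc}

\title{The Generic Separating Degree of the Clifford Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

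\begin{document}

\begin{abstract}
The Clifford group is the normalizer in $U(p^n)$ of the Heisenberg group of $\F_p^n$ with global phases adjoined. We prove that, for a fixed prime $p$, the least degree in which its unitary invariants separate generic orbits is
\[
\sqrt{8n}+2\log_p n+O_p(1).
\]
Up to an additive constant, this is the first degree in which there are as many invariants as unknowns. Equivalently, $\sqrt{2n}+\log_p n+O_p(1)$ is the least order at which the Clifford twirl determines a generic $n$-qudit pure state up to a Clifford unitary.

One part of the proof applies to every finite unitary group, with or without phases adjoined. Suppose that invariants of degree at most $\ell$ determine a generic orbit up to finitely many choices, and that the $(1,0)$-gradients of invariants of degree at most $b$ are bracket generating. Then invariants of degree at most $\ell+b-2$ determine a generic vector up to the unitary maps that preserve them. One can take $b=6$ for all monomial groups. The other part is a moment estimate for networks of self-dual codes.
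\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be a closed subgroup of $U(N)$, acting on $V=\C^N$. A \emph{unitary invariant} is a $G$-invariant polynomial in the coordinates $x_i$ and their conjugates. The least degree $\gamma^U(V,G)$ in which such polynomials separate generic orbits controls the sample complexity of orbit recovery at high noise \cite{BBKNPW}. Katz \cite{Katz} proposed invariants of degree six for recovering an orbit of the finite Heisenberg group up to a global phase, and asked what unitary invariants can achieve for other groups.\footnote{We use none of the results of \cite{Katz}. The argument there applies a theorem of \cite{BP}, which assumes the Fourier intensity at all frequencies, to only $N$ of its samples.}

We answer this question for the normalizer of the Heisenberg group of $\F_p^n$, the Clifford group $\Cl\subset U(p^n)$, in which we include all phases. For a fixed prime $p$ we prove (Theorem~\ref{thm:main}) that
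\begin{equation}\label{eq:main}
\gamma^U(\C^{p^n},\Cl)=\sqrt{8n}+2\log_p n+O_p(1).
\end{equation}

The invariants of Clifford groups have been described completely. Runge \cite{Runge} and Nebe, Rains and Sloane \cite{NRS} showed that the polynomial invariants of the finite Clifford groups are spanned by weight enumerators of self-dual codes. Gross, Nezami and Walter \cite{GNW} obtained the unitary counterpart, and Bittel et al.\ \cite{BELMO} developed it into a theory of measurable Clifford invariants of quantum states. These descriptions do not say in which degree the invariants determine an orbit.

General degree bounds cannot reach \eqref{eq:main} either. The group $\Cl/U(1)$ has more than $p^{2n^2}$ elements, so Noether's bound is very large. The methods of Edidin and Katz \cite{EK} and of Blum-Smith and Derksen \cite{BD} require polynomials of low degree to interpolate all functions on a generic orbit. Polynomials of degree at most $d$ in $2p^n$ variables span at most $(2p^n+1)^d$ dimensions, so this cannot happen before degree $(2-o(1))n$. We know of no earlier upper bound of order $o(n)$.

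\begin{remark}
\emph{Generic} means outside a proper real algebraic subset. We say that a set of invariants separates generic orbits if, for generic $x$, every $x'\in V$ with the same values lies in $Gx$. We write invariants as polynomials $f(x,y)$ with $y=\bar x$, and treat $x$ and $y$ as independent variables when convenient. We put $q=\sum x_iy_i$.
\end{remark}

Throughout, $N\ge2$, and $G\ne1$ is either finite or \emph{finite up to phase}, meaning that it contains the scalars $U(1)$ with finite index.

\begin{definition}
Let $A_d$ be the space of unitary invariants of degree at most $d$, and let $G_d\supseteq G$ be the group of unitary maps fixing every element of $A_d$.
\begin{enumerate}
\item The \emph{list degree} $\ell(G)$ is the least $d$ such that $A_d$ contains $2N-\dim G$ algebraically independent elements.
\item The \emph{closure degree} $\kappa(G)$ is the least $d$ such that $G_d=G$.
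\end{enumerate}
\end{definition}

Degree $\ell$ is where a generic orbit becomes determined up to finitely many choices. This is the generic list recovery of \cite{BBKNPW}; see \cite{BGHR} for its comparison with unique recovery by polynomial invariants. We always have
\begin{equation}\label{eq:lower}
\gamma^U(V,G)\ge\max(\ell,\kappa).
\end{equation}
Indeed, below degree $\ell$ the generic level sets have larger dimension than the orbits. If $g\in G_d\setminus G$, then the vectors with $gx\in Gx$ lie in finitely many proper subspaces.

\subsection{Motivating examples}

The inequality \eqref{eq:lower} can be strict. For $N=2$, the invariants of $U(1)$ are generated by $q$ and the three quadratic Bloch coordinates $X,Y,Z$, with $X^2+Y^2+Z^2=q^2$. The group $U(2)$ acts on $(X,Y,Z)$ by rotations.

\begin{example}[The Heisenberg group of $\F_2$]\label{ex:heis}
With phases adjoined, this group changes an even number of the signs of $X,Y,Z$. The invariants $X^2,Y^2,Z^2$ give $\ell=\kappa=4$. Separating generic orbits requires $XYZ$, so $\gamma^U=6$.
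\end{example}

\begin{example}[The Clifford group of one qubit]\label{ex:cube}
This group acts as the rotation group of the cube, whose basic invariants have degrees $2,4,6,9$ in $X,Y,Z$. Hence $\kappa=8$, $\ell=12$ and $\gamma^U=18$.
\end{example}

Section~\ref{sec:rigid} bounds this discrepancy for all groups in our class. Section~\ref{sec:clifford} deduces that $\gamma^U-\ell=O_p(1)$ for the Clifford group. Sections~\ref{sec:codes} and~\ref{sec:sep} determine $\ell$ up to an additive constant.

\section{From Finitely Many Orbits to One}\label{sec:rigid}

To a polynomial $f(x,y)$ we attach its $(1,0)$-gradient
\[
\xi_f=\sum_i\frac{\partial f}{\partial y_i}\frac{\partial}{\partial x_i}.
\]
If $f$ and $h$ are invariants, then $\xi_fh$ is an invariant of degree at most $\deg f+\deg h-2$. Real gradient products of invariants are a classical tool \cite{PS}, and they underlie the Laplacian algebras of Mendes and Radeschi \cite{MR}. What the unitary setting adds is that a bracket of $(1,0)$-fields is again of type $(1,0)$. As in control theory, a few fields can then stand in for a whole frame.

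\begin{definition}
The \emph{bracket degree} $b(G)$ is the least $b\ge2$ such that the fields $\xi_f$ with $f\in A_b$, together with their iterated brackets, span $\langle\partial/\partial x_1,\dots,\partial/\partial x_N\rangle$ at some point $(x,y)\in\C^{2N}$.
\end{definition}

They then span at $(x,\bar x)$ for generic $x$, since a nonzero polynomial cannot vanish at all such points. Multiplying the fields by nonvanishing functions does not change the span of their iterated brackets.

\begin{theorem}\label{thm:rigid}
Let $G$ be finite or finite up to phase, and let $d\ge\ell(G)+b(G)-2$. For generic $x$, every $x'$ that agrees with $x$ on $A_d$ lies in $G_dx$. Consequently
\[
\max(\ell,\kappa)\le\gamma^U(V,G)\le\max(\ell+b-2,\kappa).
\]
\end{theorem}

\begin{proof}
Since $G\neq1$ we have $\ell\ge2$, so $A_d$ contains $A_\ell$, $A_b$ and $q$.

If $G$ is finite, let $W=V$ with the K\"ahler form $\omega=i\partial\bar\partial q$, and put $\tilde f=f$. Otherwise let $W=\PP(V)$ with $\omega=i\partial\bar\partial\log q$. In that case we use only invariants $f$ of some bidegree $(k,k)$, which span all invariants, and put $\tilde f=f/q^k$. Let $\nabla f$ be the $(1,0)$-field on $W$ defined by
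\[
\iota_{\nabla f}\,\omega=i\bar\partial\tilde f .
\]
It equals $\xi_f$ in the first case and the image of $q^{1-k}\xi_f$ in the second. We have three facts.
\begin{enumerate}
\item[(a)] At a generic point, the $d\tilde h$ with $h\in A_\ell$ span the complexified cotangent space.
\item[(b)] At a generic point, the $\nabla f$ with $f\in A_b$ and their iterated brackets span $T^{1,0}W$.
\item[(c)] For $f\in A_b$ and $h\in A_\ell$, the function $(\nabla f)\tilde h$ is a polynomial in functions $\tilde u$ with $u\in A_d$.
\end{enumerate}
The first two restate the definitions. For (c), the function is $\xi_fh$ in the first case. In the second it is $\widetilde{\xi_fh}-kk'\tilde f\tilde h$, where $h$ has bidegree $(k',k')$.

Let $B$ be the set of $z\in W$ for which some $z'\notin G_dz$ satisfies $\tilde u(z')=\tilde u(z)$ for all $u\in A_d$. This set is semialgebraic, so it suffices to show that it has empty interior. Suppose otherwise. Semialgebraic choice functions exist and are analytic on a dense open set \cite{BCR}. So there are a connected open set $O$, on which (a) and (b) hold, and a real analytic map $\varphi:O\to W$ such that
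\[
\tilde u\circ\varphi=\tilde u\quad(u\in A_d),\qquad \varphi(z)\notin G_dz\quad(z\in O).
\]

\emph{The map $\varphi$ is holomorphic.} By (a) and the chain rule, $d\varphi$ is invertible and the $d\tilde h$ also span at $\varphi(z)$. For $f\in A_b$ and $h\in A_\ell$, fact (c) gives
\[
\bigl(d\varphi(\nabla f(z))\bigr)\tilde h=\bigl((\nabla f)\tilde h\bigr)(z)=\bigl((\nabla f)\tilde h\bigr)(\varphi(z)).
\]
Thus $d\varphi$ carries $\nabla f$ to $\nabla f$, and it does the same for every iterated bracket of these fields. By (b), it carries $T^{1,0}W$ into $T^{1,0}W$.

\emph{The map $\varphi$ is an isometry.} Put $\Theta=\varphi^*\omega-\omega$. For $f\in A_b$,
\[
\iota_{\nabla f}\varphi^*\omega=\varphi^*(i\bar\partial\tilde f)=i\bar\partial\tilde f,
\]
so $\iota_{\nabla f}\Theta=0$. Since $\Theta$ is closed, Cartan's formula shows that the fields annihilating it are closed under brackets. By (b), all of $T^{1,0}W$ annihilates $\Theta$. As $\Theta$ is real, it is zero.

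The holomorphic isometries of $W$ act transitively on unitary frames, and a local isometry on a connected set is determined by its $1$-jet at one point. Hence $\varphi$ is the restriction of a global holomorphic isometry $g$. If $W=\PP(V)$, then $g$ comes from $U(N)$. If $W=V$, then $g$ is affine and preserves $q$, so again $g\in U(N)$. By analyticity $g$ fixes $A_d$. So $g\in G_d$, a contradiction.
\end{proof}

The upper bound is attained in Examples~\ref{ex:heis} and~\ref{ex:cube}, where $b=4$ and $b=8$. For large classes of groups, $b$ is bounded independently of the group and the dimension.

\begin{corollary}\label{cor:monomial}
If $G$ is finite or finite up to phase and consists of monomial matrices, then $\gamma^U\le\max(\ell+4,\kappa)$. This covers every unitary representation of a finite nilpotent or supersolvable group. If $G$ consists of permutation matrices, then $\gamma^U\le\max(\ell+1,\kappa)$.
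\end{corollary}

\begin{proof}
Put $e_j=\sum_i(x_iy_i)^jx_i\,\partial/\partial x_i$. The invariants $\sum(x_iy_i)^2$ and $\sum(x_iy_i)^3$ have gradients $2e_1$ and $3e_2$. Since $[e_j,e_k]=(k-j)e_{j+k}$, these generate all $e_j$ with $j\geq1$. By Vandermonde's determinant, the $e_j$ span wherever the $x_iy_i$ are distinct and nonzero. So $b\le6$. Representations of finite supersolvable groups are monomial in a suitable orthonormal basis.

For a permutation group, use $\sum y_i$ and $\sum x_iy_i^2$. Repeated brackets of their gradients give $\sum y_i^j\,\partial/\partial x_i$ for all $j\ge0$. So $b\le3$.
\end{proof}

\section{The Clifford Group}\label{sec:clifford}

From now on $p$ is a fixed prime, implied constants may depend on $p$, and $N=p^n$. The coordinates of $V$ are indexed by $\F_p^n$. The Heisenberg group is generated by the shifts $x_a\mapsto x_{a+u}$ and the modulations $x_a\mapsto e^{2\pi i\,v\cdot a/p}x_a$. The \emph{Clifford group} $\Cl$ is the normalizer in $U(N)$ of the group generated by these and $U(1)$. It is finite up to phase. Put $\nu=4$ if $p=2$, and $\nu=p$ otherwise.

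\subsection{Invariants from codes}

Let $\Sigma_t$ be the set of $t$-dimensional subspaces $T\subset\F_p^{2t}$ that contain $\one=(1,\dots,1)$ and satisfy
\[
c_1^2+\dots+c_t^2\equiv c_{t+1}^2+\dots+c_{2t}^2\pmod\nu\qquad(c\in T).
\]
We call them \emph{codes}. Viewing $T\otimes\F_p^n$ as a set of $2t$-tuples of elements of $\F_p^n$, put
\[
f_T(x,y)=\sum_{(a_1,\dots,a_{2t})\in T\otimes\F_p^n}x_{a_1}\cdots x_{a_t}\,y_{a_{t+1}}\cdots y_{a_{2t}}.
\]
Colour the first $t$ coordinates red and the last $t$ blue, and let $\Sym=S_t\times S_t$ be the group of colour-preserving permutations. Then $f_T$ depends only on the $\Sym$-orbit of $T$. We use two known results. The first is the description of the Clifford commutant, restricted to symmetric tensors.

\begin{theorem}[{\cite[Theorem 4.3]{GNW}}]\label{thm:gnw}
For $n\ge t-1$, the $f_T$ with $T\in\Sigma_t$ are invariants of $\Cl$ and span those of bidegree $(t,t)$. Moreover $|\Sigma_t|=\prod_{i=0}^{t-2}(p^i+1)$.
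\end{theorem}

\begin{theorem}[{\cite[Theorems 6.5 and 7.3]{NRS}}]\label{thm:nrs}
For $n\ge2$, the group $\Cl/U(1)$ is a maximal finite subgroup of $U(N)/U(1)$.
\end{theorem}

\subsection{Reduction to list recovery}

\begin{proposition}\label{prop:reduce}
For $n\ge2\nu+1$ we have $\ell(\Cl)\le\gamma^U(V,\Cl)\le\ell(\Cl)+4\nu+2$.
\end{proposition}

\begin{proof}
For $t\equiv2\pmod\nu$ let
\[
T=\{(s-c_1,\dots,s-c_t,\,c_1,\dots,c_t):c\in\F_p^t\},\qquad s=c_1+\dots+c_t .
\]
For $p=2$ this is the anti-identity of \cite{GNW}. It lies in $\Sigma_t$. Indeed, $c=(1,\dots,1)$ gives $\one$. For odd $p$ we have $\sum(s-c_i)^2=(t-2)s^2+\sum c_i^2$. For $p=2$, an odd weight $w$ is replaced by $t-w\equiv w\pmod4$, and an even weight is unchanged.

The fields $\xi_f$ are tangent to the slice on which $y_0=1$ and all other $y_a$ vanish. On this slice $\partial f_T/\partial y_a=t\,x_0x_a^{t-1}$. Taking $t=\nu+2$ and $t=2\nu+2$, we obtain, up to the factor $tx_0$, the fields $e_1$ and $e_2$, where
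\[
e_j=\sum_ax_a^{\nu j+1}\frac{\partial}{\partial x_a},\qquad[e_j,e_k]=\nu(k-j)e_{j+k}.
\]
They generate all $e_j$ with $j\ge1$, and these span wherever the $x_a^\nu$ are distinct and nonzero. So $b(\Cl)\le4\nu+4$.

Let $G=\Cl$. The identity component of $G_\ell$ fixes a generic line, so it consists of scalars. Thus $G_\ell/U(1)$ is finite, and $G_\ell=\Cl$ by Theorem~\ref{thm:nrs}. So $\kappa\le\ell$, and Theorem~\ref{thm:rigid} applies.
\end{proof}

\section{Codes in General Position}\label{sec:codes}

In this section $t$ is large and $T$ is uniformly random in $\Sigma_t$. Each code is its own orthogonal complement for the form $\sum_{l\le t}c_lc_l'-\sum_{l>t}c_lc_l'$. For a set $B$ of coordinates, let $T_B$ be the space of words of $T$ supported in $B$. By duality, the projection of $T$ to $\F_p^B$ has dimension $|B|-\dim T_B$. This dimension also equals $t-\dim T_{B^c}$. So the connectivity function of matroid theory takes the form
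\[
\lambda_T(B):=t-\dim T_B-\dim T_{B^c}=|B|-2\dim T_B,
\]
and $\lambda_T(B)=\lambda_T(B^c)\ge0$. We also put $\dist(T,T')=t-\dim(T\cap T')$.

The codes correspond to the maximal totally singular subspaces of the split quadratic space $\one^\perp/\langle\one\rangle$, of dimension $2(t-1)$. For $p=2$ the quadratic form is half the difference of the red and blue weights. A split space of dimension $2m$ has $g_m=\prod_{i<m}(p^i+1)$ such subspaces. Hence, if $\dim U=j$ and $\one\notin U$,
\begin{equation}\label{eq:contain}
\Pr(U\subset T)\le p^{-j(t-1)+j(j+1)/2},
\end{equation}
because a nonzero value of this probability equals $g_{t-1-j}/g_{t-1}$. The space $\F_p^B$ has at most $4p^{j(|B|-j)}$ subspaces of dimension $j$. So for $|B|<2t$,
\begin{equation}\label{eq:short}
\Pr(\dim T_B\ge j)\le4p^{-j(t-|B|+j/2-3/2)}.
\end{equation}
The numerical constants below are not optimized.

\begin{lemma}\label{lem:asym}
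If $\alpha\in\Sym$ moves exactly $k>4000$ coordinates, then
\[
\Pr\bigl(\dist(T,\alpha T)<150\bigr)\le p^{-kt/1000}.
\]
\end{lemma}

\begin{proof}
Choose $v=\lfloor k/10\rfloor$ disjoint pairs $\{l,\alpha(l)\}$ of moved coordinates, and let $B$ be their union. Since $|B|\le2t/5$, inequality \eqref{eq:short} gives $\dim T_B<v/2$ except with probability at most $p^{-vt/4}$.

Suppose that $\dim T_B<v/2$ and that $U=T\cap\alpha^{-1}T$ has codimension less than $150$ in $T$. The projection of $U$ to $\F_p^B$ then has codimension less than $v/2+150$. For $(\mu,\mu')\ne(0,0)$, the $v$ functionals $\mu c_{\alpha(l)}+\mu'c_l$ are independent on $\F_p^B$. So $\mu+\mu'\alpha$ has rank greater than $v/2-150$ on $U$.

Put $j=\lfloor k/200\rfloor$. Given a subspace of dimension at most $2j-1$, the proportion of $c\in U$ for which it contains a nontrivial combination of $c$ and $\alpha c$ is at most $(p+1)p^{2j-1-v/2+150}\le1/2$. Choosing vectors one at a time, we find at least $(|U|/2)^j\ge p^{j(t-150)}$ tuples $(u_1,\dots,u_j)$ such that $\one,u_1,\alpha u_1,\dots,u_j,\alpha u_j$ are independent and lie in $T$.

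By \eqref{eq:contain}, the expected number of such tuples is at most
\[
p^{2tj}\,p^{-2j(t-1)+j(2j+1)}=p^{j(2j+3)}.
\]
Since $j\le t/100$, Markov's inequality bounds the probability of this case by $p^{-jt/2}$. Finally, $p^{-vt/4}+p^{-jt/2}\le p^{-kt/1000}$.
\end{proof}

\begin{proposition}\label{prop:family}
Put $\Lambda(t)=t^2/2-2t\log_pt$. The group $\Sym$ has at most $p^{\Lambda(t)+O(t)}$ orbits on $\Sigma_t$. There is a family $\Fam\subset\Sigma_t$ of at least $p^{\Lambda(t)-O(t)}$ codes such that, for all $T,T'\in\Fam$:
\begin{enumerate}
\item[(F1)] every nonzero word of $T$ has weight greater than $5000$;
\item[(F2)] $\lambda_T(B)\ge48$ whenever $48\le|B|\le2t-48$;
\item[(F3)] if $\alpha\in\Sym$ and $\dist(\alpha T,T')<150$, then $T=T'$ and $\alpha$ moves at most $4000$ coordinates.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $|\Sigma_t|/t!^2=p^{\Lambda(t)+O(t)}$. At most $(2t)^k$ permutations move exactly $k$ coordinates. By Lemma~\ref{lem:asym}, $\sum_\alpha\Pr(\alpha T=T)\le t^{O(1)}$, and Burnside's lemma gives the first claim.

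The same lemma shows that a random $T$ satisfies (F3) for $T'=T$ with probability tending to $1$. So does (F1), by \eqref{eq:short} with $j=1$ and $|B|=5000$.

For (F2) we may assume $|B|\le t$. If $|B|\le5000$, then (F1) gives $\lambda_T(B)=|B|$. Otherwise a failure forces $\dim T_B\ge j:=\lceil(|B|-48)/2\rceil\ge100$. Here $t-|B|+j/2-3/2\ge t/5$, so a failure has probability at most $4p^{-20t}$. There are only $4^t$ sets $B$.

Thus at least half of all codes have these three properties. A code at distance $i$ from $T$ contains one of at most $p^{it}$ subspaces of $T$ of codimension $i$ containing $\one$, and each of these lies in $g_i$ codes. So at most $p^{150t}$ codes are at distance less than $150$ from $T$. A greedy choice, as in the Gilbert--Varshamov bound, gives a family satisfying (F1)--(F3) of size at least $|\Sigma_t|/(2\,t!^2p^{150t})$.
\end{proof}

\section{Separation of Clifford Orbits}\label{sec:sep}

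We now show that slightly more than $N$ codes from $\Fam$ give $2N-1$ algebraically independent invariants. We use the Jacobian criterion, as in \cite{BBKNPW}, and verify it by the moment method for Wishart matrices (see \cite{NS}), with the codes playing the role of independent Gaussian tensors. Networks of random stabilizer tensors were studied for a different purpose in \cite{NW}.

\subsection{Networks of codes}

Let $\tau_T\in V^{\otimes2t}$ be $N^{t/2}$ times the indicator function of $T\otimes\F_p^n$, and put $P_T=\tau_T\tau_T^*$.

\begin{lemma}\label{lem:partial}
Let $T\in\Fam$ and $|B|\le5000$. Then $P_T$ and $\Id$ have the same partial trace over the factors outside $B$.
\end{lemma}

\begin{proof}
By (F1), $T_B=0$. So two words that agree outside $B$ are equal, and the partial trace of $P_T$ is diagonal. Also $T$ projects onto $\F_p^B$, so every diagonal entry is $N^tN^{t-|B|}$.
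\end{proof}

A \emph{network} has $\beta$ left vertices and $\beta$ right vertices. Each vertex is labelled by a code in $\Fam$ and has legs numbered $1,\dots,2t$. The edges form a colour-preserving bijection from left legs to right legs. The \emph{value} of the network is the contraction of the tensors $\tau_T$ along the edges. It equals $N^{t\beta+\dim C}$, where $C$ is the space of $\F_p$-valued functions on edges that give a codeword at every vertex.

A left and a right vertex are \emph{twins} if they have the same label and, for all but at most $5000$ values of $l$, leg $l$ of one is joined to leg $l$ of the other.

\begin{lemma}\label{lem:core}
A network without twins has value at most $N^{(2t-6)\beta}$.
\end{lemma}

\begin{proof}
Call two vertices \emph{mates} if more than $2t-96$ edges join them. A vertex has at most one mate. Partition the vertices into groups, each a pair of mates or an unmated vertex, and order the groups in any way.

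For a group $\Gamma$, let $e_\Gamma$ be the number of edges that meet $\Gamma$ and no earlier group. Let $C_\Gamma$ be the space of functions on the edges meeting $\Gamma$ that give codewords at its vertices and vanish on edges to earlier groups. Filtering $C$ by vanishing on initial segments of groups gives $\dim C\le\sum\dim C_\Gamma$. Since $\sum e_\Gamma=2t\beta$,
\[
t\beta-\dim C\ge\sum_\Gamma D_\Gamma,\qquad D_\Gamma:=e_\Gamma/2-\dim C_\Gamma .
\]
For an unmated vertex with label $T$, whose legs to earlier groups form the set $B$, we have $D_\Gamma=\lambda_T(B)/2\ge0$.

Consider mates with labels $T,T'$, joined by $2t-k$ edges, where $k<96$. Extend the matching of their legs to some $\alpha\in\Sym$. They are not twins, so (F3) gives $\dist(\alpha T,T')\ge150$. Hence $\dim C_\Gamma\le t-150+k$. Also $e_\Gamma\ge2t-k$, so $D_\Gamma\ge150-3k/2\ge6$.

Now choose the order at random. Each group containing a right vertex is declared early or late by an independent fair coin, and the unmated left vertices are placed in between. An unmated left vertex sends at most $2t-96$ edges to each right vertex. So the right vertices split into two classes, each receiving at least $96$ of its edges: take one vertex receiving at least $96$ if there is one, and otherwise accumulate vertices until the total reaches $96$. With probability at least $1/4$, at least half of its edges to the first class go to early groups and at least half of those to the second class go to late groups. Then $48\le|B|\le2t-48$, and $D_\Gamma\ge24$ by (F2).

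So each of the $\beta$ groups containing a left vertex has $\E D_\Gamma\ge6$. It follows that $t\beta-\dim C\ge6\beta$.
\end{proof}

\subsection{The Jacobian has full rank}

\begin{theorem}\label{thm:rank}
Let $n$ be sufficiently large and $\sqrt n\le t\le2\sqrt n$. Suppose that $\Fam\subset\Sigma_t$ satisfies {\rm(F1)--(F3)} and has $M=n^{41}N$ elements. Then $2N-1$ of the invariants $f_T$ with $T\in\Fam$ are algebraically independent.
\end{theorem}

\begin{proof}
Put $K=2n$ and $L=2tK$. For large $n$ we have
\[
L\le n^2,\qquad L^{4t}\le N,\qquad N\le M\le N^2 .
\]

\emph{Step 1: a trace criterion.} Let $x,y$ be independent uniformly random unit vectors in $\C^N$. The cone of tensors $x^{\otimes t}\otimes y^{\otimes t}$ has dimension $2N-1$. Let $\Pi$ be the orthogonal projection onto its tangent space at the chosen point, and put
\[
A=\frac1M\sum_{T\in\Fam}(P_T-\Id).
\]
Up to a constant, $f_T(x,y)=\tau_T^*(x^{\otimes t}\otimes y^{\otimes t})$. If the Jacobian of the $f_T$ at $(x,y)$ has rank less than $2N-1$, then some nonzero tangent vector is orthogonal to every $\tau_T$. The Hermitian operator $\Pi A\Pi$ then has the eigenvalue $-1$, and $\tr(\Pi A)^K\ge1$ since $K$ is even. It therefore suffices to prove
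\begin{equation}\label{eq:goal}
\E\tr(\Pi A)^K<1.
\end{equation}

\emph{Step 2: averaging over $x$ and $y$.} Let $\Omega=(xx^*)^{\otimes t}\otimes(yy^*)^{\otimes t}$, and let $\Omega_l$ be obtained by replacing its $l$th factor by the identity. The tangent space is the orthogonal sum of the line through the point, the variations of $x$ within $x^\perp$, and the variations of $y$ within $y^\perp$. Adding the three projections gives
\[
\Pi=\frac1t\sum_{l,l'}(l\;l')\,\Omega_l-(2t-1)\Omega .
\]
Here $(l,l')$ runs over ordered pairs of the same colour, and $(l\;l')$ exchanges two tensor factors, or is the identity if $l=l'$. The absolute values of the coefficients sum to less than $4t$.

Expand the $K$ copies of $\Pi$ in $\tr(\Pi A)^K$. Call position $i$ \emph{marked} if the copy preceding the $i$th $A$ contributes a term $(l_i\;l_i')\Omega_{l_i}$, and let $u$ be the number of marked positions. Such a term contracts row index $l_i$ of the $i$th $A$ with column index $l_i'$ of the $(i-1)$st, where positions are taken modulo $K$. All other indices are contracted with $x$, $y$ or their conjugates. We average these using
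\[
\E(xx^*)^{\otimes m}=\frac{1}{N(N+1)\cdots(N+m-1)}\sum_{\pi\in S_m}\pi .
\]

Call the elements of $[K]\times[2t]$ \emph{legs}, and call $\{i\}\times[2t]$ \emph{block} $i$. For a permutation $\pi$ of the legs, let $\langle B_1,\dots,B_K\rangle_\pi$ be the full contraction of the operators $B_i$ in which row index $(i,l)$ is paired with column index $\pi(i,l)$. We obtain
\begin{equation}\label{eq:expand}
\E\tr(\Pi A)^K\le(4t)^K\max\ N^{u-2tK}\sum_\pi\bigl|\E\langle P_{T_1}-\Id,\dots,P_{T_K}-\Id\rangle_\pi\bigr| .
\end{equation}
The maximum is over the choices of terms, and the labels $T_i$ are independent and uniform in $\Fam$. The sum is over the colour-preserving $\pi$ with $\pi(i,l_i)=(i-1,l_i')$ for every marked $i$. Fix a choice of terms.

By Lemma~\ref{lem:partial}, the contraction vanishes if $\pi$ moves at most $5000$ legs of some block. So we keep only those $\pi$ that move more than $5000$ legs of every block.

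\emph{Step 3: removing twins.} Expand the differences $P_{T_i}-\Id$, and let $J$ be the set of positions at which $\Id$ is chosen. Regard the row side of position $i$ as left vertex $i$, and its column side as right vertex $i$. For $i\in J$ these two vertices are replaced by $2t$ wires, joining equally numbered legs. After splicing the wires we have a network and some closed loops. Each loop contributes a factor $N$.

If the network has twins, Lemma~\ref{lem:partial} lets us replace them by wires in the same way without changing the contraction. Repeat until no twins remain. Let $S\supseteq J$ be the set of removed left vertices, and put $\beta=K-|S|$. For $i\in S$, let $\sigma(i)$ be the right vertex removed with $i$, so that
\begin{equation}\label{eq:labels}
T_{\sigma(i)}=T_i\qquad(i\in S).
\end{equation}
Extend $\sigma$ to a permutation of $[K]$, acting on legs by $(i,l)\mapsto(\sigma(i),l)$, and put $\rho=\sigma^{-1}\pi$. The closed loops are the cycles of $\rho$ contained in $S\times[2t]$. Write their number as $2t|S|-w$. By Lemma~\ref{lem:core}, the term has absolute value at most
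\begin{equation}\label{eq:term}
N^{2tK-w-6\beta}.
\end{equation}
The number $w$ depends only on $S,\sigma,\pi$. We may therefore bound the sum in \eqref{eq:expand} by summing \eqref{eq:term}, times the probability of \eqref{eq:labels}, over all $J,S,\sigma$ and all retained $\pi$.

\emph{Step 4: a lower bound for $w$.} The \emph{rank} of a graph is its number of vertices minus its number of components. Form a graph whose vertices are the legs in $S\times[2t]$, together with one extra vertex standing for all other legs. Join each leg in $S\times[2t]$ to its image under $\rho$. This graph has rank $w$.

Let $H$ be the set of fixed points of $\sigma$ in $S$. Put $h=|H|$ and $k=K-\cyc(\sigma)$, where $\cyc$ counts cycles. Since $\sigma$ has at most $h+\beta$ fixed points,
\begin{equation}\label{eq:half}
k+h+\beta\ge K/2 .
\end{equation}
Put $\theta(i)=\sigma^{-1}(i-1)$. The product $\sigma\theta$ is a $K$-cycle, so subadditivity of transposition length gives $\cyc(\theta)\le k+1$.

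The graph on $[K]$ with edges $\{i,\theta(i)\}$ has rank $K-\cyc(\theta)$. Delete the edges coming from unmarked $i$, and those with an end outside $S\setminus H$. The remaining graph has rank at least $u-k-1-2(h+\beta)$. Each remaining edge lifts to the edge from $(i,l_i)$ to $\rho(i,l_i)$, and a forest lifts to a forest. So the lifted edges have at least this rank.

None of the lifted edges meets a block of $H$. In such a block $\rho$ moves the same legs as $\pi$, hence more than $5000$ legs. Adding the other edges makes all these legs non-isolated, which raises the rank by at least $2500h$. In particular,
\[
w\ge w_0:=u-k-1-2\beta+h,\qquad\text{and}\qquad w_0\le2K .
\]

\emph{Step 5: summation.} Fix $J,S,\sigma$. The edges $\{i,\sigma(i)\}$ with $i\in S$ have rank at least $k-\beta$, so \eqref{eq:labels} has probability at most $M^{\beta-k}$.

A graph of rank $w$ has at most $2w$ non-isolated vertices, so $\rho$ moves at most $2w+2t\beta$ legs. It is thus a product of at most that many transpositions. Hence at most $L^{4w+4t\beta}\le L^{4w}N^\beta$ permutations $\pi$ have a given value of $w$. Including the factor $N^{u-2tK}$, the contribution of $J,S,\sigma$ is at most
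\begin{align*}
N^{u-5\beta}M^{\beta-k}\sum_{w\ge w_0}\Bigl(\frac{L^4}{N}\Bigr)^w
&\le2L^{8K}N\Bigl(\frac NM\Bigr)^kM^\beta N^{-3\beta-h}\\
&\le2L^{8K}N\Bigl(\frac NM\Bigr)^{k+\beta+h}
\le2L^{8K}N\Bigl(\frac NM\Bigr)^{K/2}.
\end{align*}
The last line uses $N\le M\le N^2$ and \eqref{eq:half}. There are at most $(4K)^K$ triples $J,S,\sigma$, and $(4t)^K(4K)^K\le L^{2K}$. Therefore
\[
\E\tr(\Pi A)^K\le2N\bigl(L^{20}N/M\bigr)^{K/2}\le2(p/n)^n<1,
\]
which is \eqref{eq:goal}.
\end{proof}

\section{Summary and Discussion}

\begin{theorem}[Main result]\label{thm:main}
Fix a prime $p$ and put $t_n=\sqrt{2n}+\log_pn$. There is a constant $C=C(p)$ such that the following hold for the action of $\Cl$ on $\C^N$, $N=p^n$, when $n$ is sufficiently large.
\begin{enumerate}
\item If $t\le t_n-C$, there are fewer than $2N-1$ linearly independent unitary invariants of bidegree $(t,t)$. A generic orbit then shares its invariants of degree at most $2t$ with infinitely many other orbits.
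\item If $t\ge t_n+C$, the unitary invariants of degree at most $2t$ separate generic orbits.
\end{enumerate}
Thus $\gamma^U(\C^N,\Cl)=\sqrt{8n}+2\log_pn+O_p(1)$.
\end{theorem}

\begin{proof}
For $c$ in a bounded interval, expanding $\Lambda$ gives
\[
\Lambda(t_n+c)=n+(c-\log_p2)\sqrt{2n}+O(\log^2n).
\]
The error terms $O(t)$ in Proposition~\ref{prop:family} have constants depending only on $p$. So we can choose $C_0=C_0(p)$ such that, for large $n$, two things hold. For $t=\lfloor t_n-C_0\rfloor$, the group $\Sym$ has fewer than $N$ orbits on $\Sigma_t$. For $t=\lceil t_n+C_0\rceil$, the family $\Fam$ has at least $n^{41}N$ elements.

For the first value of $t$, Theorem~\ref{thm:gnw} shows that the invariants of bidegree $(t,t)$ span fewer than $N$ dimensions. Multiplication by powers of $q$ embeds those of lower bidegree into this space, which also contains $q^t$. So $A_{2t}$ has transcendence degree less than $N$. This proves (1).

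For the second value of $t$, apply Theorem~\ref{thm:rank} to $n^{41}N$ of the codes in $\Fam$. It gives $\ell(\Cl)\le2t$, and Proposition~\ref{prop:reduce} gives $\gamma^U\le2t+4\nu+2$. This proves (2), with $C=C_0+2\nu+2$.
\end{proof}

For a unit vector $x$, the invariants of degree at most $2t$ carry the same information as the \emph{twirl} $\int_{\Cl}(gxx^*g^{-1})^{\otimes t}\,dg$. The theorem can therefore be restated as follows.

\begin{corollary}
For a fixed prime $p$, the least $t$ such that the $t$-fold Clifford twirl determines a generic pure state in $(\C^p)^{\otimes n}$ up to a Clifford unitary is $\sqrt{2n}+\log_pn+O_p(1)$.
\end{corollary}

\begin{remark}
For qubits, the global phase can be recovered at no cost in degree. The finite complex Clifford group $\mathcal X_n$ of \cite{NRS} satisfies $U(1)\mathcal X_n=\Cl$ and contains the eighth roots of unity. It has a nonzero polynomial invariant of degree $8$, the genus-$n$ weight enumerator of the extended Hamming code. As in the last step of \cite{Katz}, this one invariant fixes the phase of a generic vector up to an eighth root of unity. Hence $\gamma^U(V,\mathcal X_n)\le\sqrt{8n}+2\log_2n+O(1)$.
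\end{remark}

\subsection{Open problems}

\begin{enumerate}
\item Is the bracket degree bounded by an absolute constant over all finite unitary groups? If so, Theorem~\ref{thm:rigid} would determine $\gamma^U$ from $\ell$ and $\kappa$ up to an absolute additive constant.
\item Our results concern generic orbits only. What degree is needed to separate all orbits of $\Cl$?
\item The proof of Theorem~\ref{thm:rigid} depends on the conjugate variables. Do the polynomial invariants of $\mathcal X_n$ alone separate generic orbits in degree $(1+o(1))\sqrt{8n}$?
\end{enumerate}

\end{document}
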